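\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\newcommand{\St}{\widetilde{\Sigma}}

\title{A short proof of the singular value decomposition\\ for relaxed regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Relaxed Regularized Regression (SR3) replaces the problem $\min_x \frac12\|Ax-b\|_2^2+\mathcal{R}(Lx)$ by a problem $\min_y \frac12\|F_\kappa y-g_\kappa\|_2^2+\mathcal{R}(y)$. Luiken and van Leeuwen expressed the full SVD of $F_\kappa$ through the generalized SVD of $(A,L)$. We give a short proof of their theorem. Up to a scalar, $F_\kappa$ is a block column of an orthogonal projector, and its SVD is found by projecting a vector onto a line in a plane. One argument covers all shapes and ranks of $A$ and $L$ for which $F_\kappa$ is defined, and it corrects the normalization of the left singular vectors. We also give short proofs of the two companion results, on the standard-form transformation and on the Pareto curve.
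\end{abstract}

\section{Introduction}
In a linear inverse problem one recovers an unknown $x$ from data $b\approx Ax$, as in tomography or deconvolution. The data seldom determine $x$ in a stable way, so one adds a penalty and solves
\begin{equation}\label{eq:original}
\min_x \tfrac12\|Ax-b\|_2^2+\mathcal{R}(Lx),
\qquad A\in\mathbb{R}^{m\times n},\quad L\in\mathbb{R}^{p\times n}.
\end{equation}
Proximal gradient methods suit this problem when $L=I$ and $\mathcal{R}$ has a cheap proximal operator. For other $L$, such as the discrete gradient in total variation regularization, the proximal step is itself an optimization problem.

The SR3 method of Zheng et al.\ \cite{Zheng} separates $L$ from $\mathcal{R}$. Given $\kappa>0$, it solves
\begin{equation}\label{eq:relaxed}
\min_{x,y} \tfrac12\|Ax-b\|_2^2+\tfrac{\kappa}{2}\|Lx-y\|_2^2+\mathcal{R}(y).
\end{equation}
As in \cite{LvL,Zheng}, we assume that $H_\kappa=A^TA+\kappa L^TL$ is invertible, that is, $\ker A\cap\ker L=\{0\}$. For fixed $y$ the best $x$ is $x_\kappa(y)=H_\kappa^{-1}(\kappa L^Ty+A^Tb)$. At this $x$ the two quadratic terms add up to $\frac12\|F_\kappa y-g_\kappa\|_2^2$, where
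\begin{equation}\label{eq:F}
F_\kappa=\begin{bmatrix}\sqrt\kappa\,(I_p-\kappa LH_\kappa^{-1}L^T)\\ \kappa AH_\kappa^{-1}L^T\end{bmatrix},
\qquad
g_\kappa=\begin{bmatrix}\sqrt\kappa\,LH_\kappa^{-1}A^Tb\\ b-AH_\kappa^{-1}A^Tb\end{bmatrix}.
\end{equation}
The conditioning of the relaxed problem is therefore that of $F_\kappa$.

Zheng et al.\ \cite[Thm.~1, Cor.~1]{Zheng} proved the identity
\begin{equation}\label{eq:gram}
F_\kappa^TF_\kappa=\kappa I_p-\kappa^2LH_\kappa^{-1}L^T
\end{equation}
and found the singular values of $F_\kappa$ when $L^TL=I$. The main theorem of Luiken and van Leeuwen \cite[Thm.~2.2]{LvL} gives the full SVD $F_\kappa=Y\Lambda Z^T$ for general $L$. Their proof, the only one we know of, finds $\Lambda$ and $Z$ by diagonalizing $LH_\kappa^{-1}L^T$, a step that rests on \eqref{eq:gram}. It then expands $F_\kappa F_\kappa^T$ in blocks and solves four matrix equations, taken from $F_\kappa F_\kappa^T=Y\Lambda\Lambda^TY^T$ and $YY^T=I$, for the four blocks of $Y$.

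\subsection{Motivating example}
We write $(v;u)$ for $v$ stacked on top of $u$. Let $A=\sigma$ and $L=\gamma$ be positive scalars, and let $(c;s)$ be the unit vector in the direction of $(\sigma;\sqrt\kappa\,\gamma)$. Then \eqref{eq:F} reads
\[
F_\kappa=\sqrt\kappa\left(\begin{bmatrix}1\\0\end{bmatrix}-s\begin{bmatrix}s\\-c\end{bmatrix}\right)
=\begin{bmatrix}c&s\\ s&-c\end{bmatrix}\begin{bmatrix}\sqrt\kappa\,c\\0\end{bmatrix}.
\]
The first expression projects $(1;0)$ onto the line perpendicular to $(s;-c)$. The second is an SVD. We will see that the general case consists of copies of this example in mutually orthogonal planes.

\subsection{Contributions}
The results below originate in \cite{LvL}. What we add is their proofs and some sharper formulations.
\begin{description}
\item[The SVD of $F_\kappa$.] We obtain $Y$, $\Lambda$ and $Z$ together from one projection. We form neither $F_\kappa^TF_\kappa$ nor $F_\kappa F_\kappa^T$, and we solve no matrix equation. The matrix $Y$ is orthogonal by construction, and the relative sizes of $m$, $n$ and $p$ play no role.
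\item[Standard form.] We express the relation between SR3 and the standard-form transformation as one identity, valid for every rank of $L$.
\item[The Pareto curve.] We find the error due to relaxation by expanding a square, without differentiating a value function. The remainder is explicit and uniform along the curve.
\end{description}
Our tools are classical. Eliminating a linear variable by means of a projector is the variable projection idea of Golub and Pereyra \cite{GP}. The reduction of a pair of subspaces to planes goes back to Jordan \cite{Jordan}; see also Halmos \cite{Halmos}. The trigonometric view of the generalized SVD is developed by Edelman and Wang \cite{EW}, who also apply it to Tikhonov regularization.

\subsection{Outline}
Section~\ref{sec:analysis} treats the operator $F_\kappa$. The main theorem is proved in section~\ref{sec:svd}, which needs only the notation of section~\ref{sec:gsvd}. Section~\ref{sec:value} treats the Pareto curve, and section~\ref{sec:conclusion} concludes.

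\section{Analysis of SR3}\label{sec:analysis}
We first fix notation for the generalized SVD and the standard form. We then prove the main theorem and compare SR3 in general form with SR3 in standard form.

\subsection{The Generalized Singular Value Decomposition}\label{sec:gsvd}
\begin{definition}[GSVD]
A GSVD of $(A,L)$ is a factorization $A=U\Sigma X$, $L=V\Gamma X$ with the following properties. The square matrices $U$ and $V$ are orthogonal, and $X$ is invertible. The matrices $\Sigma\in\mathbb{R}^{m\times n}$ and $\Gamma\in\mathbb{R}^{p\times n}$ are nonnegative, have at most one nonzero entry in each row and each column, and satisfy $\Sigma^T\Sigma+\Gamma^T\Gamma=I_n$.
\end{definition}
Both layouts in \cite[Def.~2.1]{LvL} are special cases. A GSVD exists whenever $\ker A\cap\ker L=\{0\}$ \cite{PS}. Here, as in \cite{LvL}, it is part of the data of the theorem.

Write the $i$th columns of $U\Sigma$ and $V\Gamma$ as $\sigma_iu_i$ and $\gamma_iv_i$, where $\sigma_i$ and $\gamma_i$ are their lengths. Following \cite{EW}, we put $u_i=0$ if $\sigma_i=0$ and $v_i=0$ if $\gamma_i=0$. The nonzero $u_i$ are distinct columns of $U$, and the nonzero $v_i$ are distinct columns of $V$. We call $i$ \emph{paired} if $\sigma_i\gamma_i>0$. Finally, let
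\[
D=\Sigma^T\Sigma+\kappa\Gamma^T\Gamma=\diag(d_i),\qquad
c_i=\frac{\sigma_i}{\sqrt{d_i}},\qquad s_i=\frac{\sqrt\kappa\,\gamma_i}{\sqrt{d_i}},
\]
so that $d_i=\sigma_i^2+\kappa\gamma_i^2>0$ and $c_i^2+s_i^2=1$.

\subsection{Standard-form transformation}\label{sec:std}
The columns $x_i$ of $X^{-1}$ satisfy $Ax_i=\sigma_iu_i$ and $Lx_i=\gamma_iv_i$. The standard-form transformation \cite{Elden} is built from
\[
L_A^\dagger=X^{-1}\Gamma^\dagger V^T=\sum_{\gamma_i>0}\gamma_i^{-1}x_iv_i^T,
\qquad x_{\mathcal N}=\sum_{\gamma_i=0}(u_i^Tb)\,x_i .
\]
It replaces $(A,L,b)$ by $(\hat A,I_p,\hat b)$, where $\hat A=AL_A^\dagger$ and $\hat b=b-Ax_{\mathcal N}$. Two facts can be read off from these sums, using that $\sigma_i=1$ when $\gamma_i=0$:
\begin{itemize}
\item[(a)] $LL_A^\dagger$ is the orthogonal projector onto $\ran L$, and $L_A^\dagger$ vanishes on $\ker L^T$;
\item[(b)] $A(\ker L)=\operatorname{span}\{u_i:\gamma_i=0\}$ is orthogonal to $\ran\hat A$ and to $\hat b$.
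\end{itemize}
By (b), keeping $b$ in place of $\hat b$, as is done in \cite{LvL}, only adds a constant to the objective.

\subsection{The SVD of $F_\kappa$}\label{sec:svd}
The following is \cite[Thm.~2.2]{LvL} for arbitrary $m,n,p$, with the corrections to $Y$ listed in Remark~\ref{rem:corrections}. As there, the singular values are not sorted in descending order.

\begin{theorem}\label{thm:main}
Let $A=U\Sigma X$, $L=V\Gamma X$ be a GSVD, and put $\St_\kappa=\kappa(I_p-\kappa\Gamma D^{-1}\Gamma^T)$. Let $\St_{\kappa,I}$ and $\St_{\kappa,m}$ be the diagonal matrices $\St_\kappa$ and $\kappa\Sigma D^{-1}\Sigma^T$, respectively, with each zero on the diagonal replaced by $\kappa$. Then $F_\kappa=Y\Lambda Z^T$ is an SVD, where
\begin{equation}\label{eq:svd}
Y=\begin{bmatrix}
\kappa^{-1/2}V\St_{\kappa,I}^{1/2} & \kappa V\St_{\kappa,I}^{-1/2}\Gamma D^{-1}\Sigma^T\\[3pt]
\kappa U\Sigma D^{-1}\Gamma^T\St_{\kappa,I}^{-1/2} & -\kappa^{-1/2}U\St_{\kappa,m}^{1/2}
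\end{bmatrix},\qquad
\Lambda=\begin{bmatrix}\St_\kappa^{1/2}\\0\end{bmatrix},\qquad Z=V.
\end{equation}
\end{theorem}

\begin{proof}
Let $M=(\sqrt\kappa\,L;-A)$, and let $P=I-M(M^TM)^{-1}M^T$ be the orthogonal projector onto $(\ran M)^\perp$. Since $M^TM=H_\kappa$, the definition \eqref{eq:F} says that
\begin{equation}\label{eq:projection}
F_\kappa y=\sqrt\kappa\,P\,(y;0).
\end{equation}
The normalized columns $q_i=(s_iv_i;-c_iu_i)$ of $MX^{-1}=(\sqrt\kappa\,V\Gamma;-U\Sigma)$ form an orthonormal basis of $\ran M$. If $\gamma_i>0$, then $(v_i;0)$ is orthogonal to every $q_j$ except $q_i$. For any other column $v$ of $V$, the vector $(v;0)$ is orthogonal to every $q_j$. Hence
\begin{equation}\label{eq:columns}
F_\kappa v_i=\sqrt\kappa\,\bigl((v_i;0)-s_iq_i\bigr)=\sqrt\kappa\,c_i\,(c_iv_i;s_iu_i),
\qquad F_\kappa v=\sqrt\kappa\,(v;0).
\end{equation}

Now take the orthogonal matrix $\diag(V,-U)$. For each paired $i$, rotate its columns $(v_i;0)$ and $(0;-u_i)$ within their plane into $(c_iv_i;s_iu_i)$ and $q_i$. The resulting matrix $Y$ is orthogonal. An unpaired $i$ with $\gamma_i>0$ has $c_i=0$, so \eqref{eq:columns} states that $F_\kappa V=Y\Lambda$, where the diagonal entry of $\Lambda$ is $\sqrt\kappa\,c_i$ at the position of $v_i$ in $V$, and $\sqrt\kappa$ elsewhere. This is an SVD.

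It remains to recognize these matrices in \eqref{eq:svd}. The diagonal of $\St_\kappa$ is $\kappa(1-s_i^2)=\kappa c_i^2$ at $v_i$ and $\kappa$ elsewhere, which gives $\Lambda$. The diagonals of $\St_{\kappa,I}$ and $\St_{\kappa,m}$ are $\kappa c_i^2$ at $v_i$ and $u_i$, respectively, for paired $i$, and $\kappa$ elsewhere. The matrix $\Gamma D^{-1}\Sigma^T$ has the entry $c_is_i/\sqrt\kappa$ at $(v_i,u_i)$ for paired $i$, and zeros elsewhere. Inserting these entries in \eqref{eq:svd} gives the columns of $Y$.
\end{proof}

The description of the singular values (compare \cite[Cor.~2.3]{LvL}) follows at once.

\begin{corollary}
Let $r_A$ and $r_L$ be the ranks of $A$ and $L$. The singular values of $F_\kappa$ are $\sqrt\kappa$ with multiplicity $p-r_L$, zero with multiplicity $n-r_A$, and the $r_A+r_L-n$ numbers
\[
\sqrt{\frac{\sigma_i^2}{\sigma_i^2/\kappa+\gamma_i^2}}\in(0,\sqrt\kappa),\qquad i\text{ paired}.
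\]
\end{corollary}
\begin{proof}
There are $r_L$ indices with $\gamma_i>0$, and they include all $n-r_A$ indices with $\sigma_i=0$. Now apply \eqref{eq:columns}.
\end{proof}

\begin{remark}\label{rem:corrections}
Our $\Lambda$ and $Z$ are exactly those of \cite[Thm.~2.2]{LvL}. Our $Y$ differs from the one printed in the arXiv version in three respects.
\begin{itemize}
\item[(i)] The upper left block is stated there with the factor $\kappa^{1/2}$. The proof there arrives at $\kappa^{-1/2}$, as we do.
\item[(ii)] The diagonal matrices are filled up there with ones, where we use $\kappa$. In particular, for $m\ge n\ge p$ our $\St_{\kappa,m}$ is $\diag(\St_{\kappa,I},\kappa I_{m-p})$ in place of $\diag(\St_\kappa,I_{m-p})$.
\item[(iii)] For $m<n\le p$, the $m\times m$ matrix $\St_{\kappa,m}$ is defined there as the $p\times p$ matrix $\St_{\kappa,I}$. In that layout ours is its principal submatrix with indices $n-m+1,\dots,n$.
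\end{itemize}
Change (iii) makes the dimensions agree. Changes (i) and (ii) are needed for orthogonality: for $A=(1;0)$ and $L=1$, the first and last columns of the printed $Y$ have lengths $\kappa^{1/2}$ and $\kappa^{-1/2}$.
\end{remark}

\begin{remark}
The facts quoted from \cite{Zheng} in the introduction also follow from the projector. Identity \eqref{eq:gram} is \eqref{eq:projection} combined with $P^TP=P$. Moreover $g_\kappa=P\,(0;b)$, so $F_\kappa y-g_\kappa=P\,(\sqrt\kappa\,y;-b)$ and
\begin{equation}\label{eq:min}
\|F_\kappa y-g_\kappa\|_2^2=\min_x\|(\sqrt\kappa\,y;-b)-Mx\|_2^2=\min_x\ \|Ax-b\|_2^2+\kappa\|Lx-y\|_2^2 .
\end{equation}
\end{remark}

\subsection{Relation to the standard-form transformation}
In \cite[Thms.~2.6 and 2.7]{LvL}, SR3 before and after the transformation is compared by means of two commutative diagrams, one for $p\le n$ and one for $p>n$. We state the comparison as an identity. Let $\hat F_\kappa$, $\hat g_\kappa$ and $z_\kappa(y)$ be the counterparts of $F_\kappa$, $g_\kappa$ and $x_\kappa(y)$ for $(\hat A,I_p,\hat b)$.

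\begin{theorem}\label{thm:std}
Let $y\in\mathbb{R}^p$, and let $y_0$ be its orthogonal projection onto $\ker L^T$. Then
\[
\|F_\kappa y-g_\kappa\|_2^2=\|\hat F_\kappa y-\hat g_\kappa\|_2^2+\kappa\|y_0\|_2^2,
\qquad x_\kappa(y)=L_A^\dagger z_\kappa(y)+x_{\mathcal N}.
\]
\end{theorem}
\begin{proof}
By fact (a) of section~\ref{sec:std}, the map $(z,w)\mapsto x=L_A^\dagger z+x_{\mathcal N}+w$ is a bijection from $(y+\ran L)\times\ker L$ to $\mathbb{R}^n$, and $Lx=z-y_0$. Since $z-y$ is orthogonal to $y_0$, fact (b) gives
\[
\|Ax-b\|_2^2+\kappa\|Lx-y\|_2^2=\|\hat Az-\hat b\|_2^2+\kappa\|z-y\|_2^2+\kappa\|y_0\|_2^2+\|Aw\|_2^2 .
\]
The point $z=z_\kappa(y)$ minimizes the sum of the first two terms over all of $\mathbb{R}^p$. It lies in $y+\ran L$, because $\kappa(z-y)=\hat A^T(\hat b-\hat Az)$ and $\ran\hat A^T\subseteq\ran L$ by (a). The minimum is thus attained at $(z_\kappa(y),0)$, and \eqref{eq:min} gives both claims.
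\end{proof}

If $L$ has full row rank, then $y_0=0$, so relaxation commutes with the transformation for every $\mathcal{R}$. In general $\hat F_\kappa$ vanishes on $\ker\hat A\supseteq\ker L^T$, and the term $\kappa\|y_0\|_2^2$ raises these $p-r_L$ zero singular values to $\sqrt\kappa$. For fixed $y$ and $\kappa\to\infty$ we have $z_\kappa(y)\to y$, so $x_\kappa(y)$ tends to the standard-form reconstruction $L_A^\dagger y+x_{\mathcal N}$.

\section{Approximating the value function}\label{sec:value}
As in \cite[sec.~3]{LvL}, we now work in standard form, $L=I$. By Theorem~\ref{thm:std}, the result carries over to any $L$ of full row rank, with $\hat A,\hat b$ in place of $A,b$. Let $B_\tau$ be the closed ball of radius $\tau\ge0$ about the origin in any norm. The original and relaxed Pareto curves are
\[
\phi_\infty(\tau)=\min_{y\in B_\tau}\|Ay-b\|_2,\qquad
\phi_\kappa(\tau)=\min_{y\in B_\tau}\|F_\kappa y-g_\kappa\|_2 .
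\]
The next theorem is \cite[Thm.~3.1]{LvL} with its $\mathcal{O}(\kappa^{-2})$ remainder made explicit.

\begin{theorem}
Let $\bar y$ attain $\phi_\kappa(\tau)$, and put $t=\|A\|_2^2/\kappa$. Then $\phi_\kappa(\tau)\le\phi_\infty(\tau)$ and
\[
\phi_\kappa(\tau)^2-\phi_\infty(\tau)^2=-\kappa^{-1}\|A^T(b-A\bar y)\|_2^2+E,
\qquad 0\le E\le(2t^2+t^3)\|b\|_2^2 .
\]
\end{theorem}
\begin{proof}
Let $\bar x=x_\kappa(\bar y)$, $r=b-A\bar x$ and $h=A^Tr$. By \eqref{eq:min}, the pair $(\bar x,\bar y)$ minimizes $\|Ax-b\|_2^2+\kappa\|x-y\|_2^2$ over $\mathbb{R}^n\times B_\tau$. Optimality in $x$ gives $\bar x-\bar y=h/\kappa$, so $\phi_\kappa^2=\|r\|_2^2+\kappa^{-1}\|h\|_2^2$. Optimality in $y$ and convexity of $B_\tau$ give $h^T(\bar y-y)\ge0$ for all $y\in B_\tau$. Expanding the square of $b-Ay=r-A(y-\bar x)$, we get
\[
\|Ay-b\|_2^2=\phi_\kappa^2+\kappa^{-1}\|h\|_2^2+2h^T(\bar y-y)+\|A(y-\bar x)\|_2^2 .
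\]
The last two terms are nonnegative on $B_\tau$, and their sum at $y=\bar y$ is $\kappa^{-2}\|Ah\|_2^2$. Therefore
\[
\phi_\infty^2-\phi_\kappa^2=\kappa^{-1}\|h\|_2^2+\theta\kappa^{-2}\|Ah\|_2^2\ \ge0
\qquad\text{for some }\theta\in[0,1].
\]
Since $A^T(b-A\bar y)=h+\kappa^{-1}A^TAh$, it follows that
\[
E=(2-\theta)\kappa^{-2}\|Ah\|_2^2+\kappa^{-3}\|A^TAh\|_2^2 .
\]
The pair $(0,0)$ is feasible, so $\|r\|_2\le\phi_\kappa\le\|b\|_2$ and $\|h\|_2\le\|A\|_2\|b\|_2$. The bounds on $E$ follow.
\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}
The operator $F_\kappa$ is $\sqrt\kappa$ times an orthogonal projector restricted to a coordinate subspace, and the GSVD splits this projector into pieces of dimension at most two. This accounts for the whole SVD found in \cite{LvL}. The singular values are $\sqrt\kappa$ times cosines, and the left singular vectors turn in fixed planes as $\kappa$ varies.

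Our estimate for the Pareto curve uses the convexity of $B_\tau$, so it does not cover nonconvex sparsity constraints. It also leaves open the question raised in \cite{LvL} of whether the two curves have their corners at the same place. A remainder that is uniform in $\tau$ may help there.

\end{document}
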